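# Tractable exact Bayesian model averaging requires trees: a dichotomy for structure priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a decomposable distribution, exact Bayesian model averaging over trees and Tree Augmented Naive Bayes (TAN) models reduces to a determinant. We determine how far this fact extends. We consider all structure priors that ignore the names of the variables and factorize over connected components. When the hyperparameters are part of the input, we prove that averaging is either a product of matrix tree determinants or #P-hard. We then fix the prior, assume that its support has bounded in-degree and is closed under deleting variables, and let only the data vary. Computing a class probability is then #P-hard, already for binary attributes, unless the prior is Markov equivalent to the one-parameter prior over rooted forests given by the matrix tree theorem.

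**Keywords:** Bayesian networks, Bayesian model averaging, tree augmented naive Bayes, decomposable distributions, matrix tree theorem, complexity dichotomy.

## 1. Introduction

A Bayesian network classifier that accounts for its uncertainty about the structure has to add the predictions of superexponentially many networks.

For trees this can be done. Chow and Liu (1968) showed how to select the best tree, and Friedman et al. (1997) carried their method over to TAN classifiers. Meila and Jaakkola (2000) then averaged over all trees by means of the matrix tree theorem. Cerquides and López de Màntaras (2005) corrected that development, built an exact averaging classifier for TANs, and proposed extending decomposable distributions to other families.

In this paper we prove a converse to these results. Instead of examining one family at a time, we allow the prior to give an arbitrary weight to every connected shape. This covers polytrees, bounded treewidth, bounded depth, priors that favour hubs, priors induced by a random order, and priors over equivalence classes. We identify all the tractable cases, and they turn out to be those that the matrix tree theorem already solves. To our knowledge no classification of this kind was known.

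Section 2 fixes the notation and reviews earlier work. Section 3 gives the dichotomy for arbitrary hyperparameters, and shows that even one vertex with two parents makes exact averaging NP-hard. Section 4 gives the dichotomy for a classifier with a fixed prior, where the hardness has to come from the data. Section 5 concludes. All proofs are in the appendix.

## 2. Structure priors and model averaging

### 2.1. Formalization and notation

#### 2.1.1. *Structures and shape weights*

A *structure* is a directed acyclic graph (DAG) $G$ on $n$ attributes. We write $\Pi_v$ for the parent set of $v$. In a classifier the class is an additional parent of every attribute, and we leave it out of $G$. A *branching* is a structure in which every vertex has at most one parent.

Each vertex $v$ has a *type* $\tau(v)$ from a fixed finite set, for instance {disease, symptom}. We write $\tau(A)$ for the multiset of types of a set $A$.

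A *shape weight* is a function $\varphi$ from structures to nonnegative rationals that is invariant under type preserving isomorphisms and satisfies

$$\varphi(\emptyset)=1,\qquad \varphi(G\sqcup G')=\varphi(G)\,\varphi(G'). \tag{1}$$

Its values on connected structures are arbitrary.

#### 2.1.2. *Decomposable distributions over a shape weight*

An *instance* $I$ is a typed vertex set together with, for each vertex $v$, a list of parent sets $A$ and their hyperparameters $\beta_v(A)$. We call the listed sets the *options* of $v$. Unlisted sets have weight zero. The instance defines

$$P(G)=\frac{\varphi(G)\prod_v\beta_v(\Pi_v)}{Z(I)},\qquad Z(I)=\sum_G\varphi(G)\prod_v\beta_v(\Pi_v). \tag{2}$$

Under parameter independence and modularity (Heckerman et al., 1995), observing a dataset multiplies each $\beta_v(A)$ by a local score. The family (2) is therefore conjugate, and predictions are quotients of values of $Z$. We call SUM($\varphi$) the problem of computing $Z(I)$ for nonnegative rational hyperparameters.

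Hardness always refers to polynomial time Turing reductions. We assume that the numbers to be computed have polynomial length, since otherwise no polynomial algorithm exists.

### 2.2. Averaging with trees and orders

If $\varphi$ is the indicator of branchings, $Z$ is a determinant. Giving the empty option to a single root, with symmetric weights on the arcs, recovers the sums over spanning trees of (Meila and Jaakkola, 2000; Cerquides and López de Màntaras, 2005).

If the options respect a fixed order and the shape is unconstrained, $Z$ is a product of local sums (Buntine, 1991; Friedman and Koller, 2003). Ziebart et al. (2007) combined both ideas by letting the vertices of a forest take further parents from an earlier set.

### 2.3. Known hardness results

Structure selection is NP-hard for several individual families, including bounded in-degree (Chickering, 1996), polytrees (Dasgupta, 1999) and bounded treewidth (Srebro, 2003). Summation is #P-hard for general DAGs (Harviainen and Koivisto, 2023) and for undirected forests (Jaeger et al., 1990). McDonald and Satta (2007) proved hardness for some tree models that do not factorize over edges. The general exact algorithms take exponential time (Koivisto and Sood, 2004; Tian and He, 2009).

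The closest result in spirit concerns a different sum: the dichotomy for immanants (Curticapean, 2021).

## 3. Decomposable distributions with arbitrary hyperparameters

### 3.1. Definition

We say that $\varphi$ is a *layered forest weight* iff

1. there is a nonnegative function $c$ such that, for every structure,
$$\varphi(G)=\prod_v c\big(\tau(v),\tau(\Pi_v)\big); \tag{3}$$
2. the types can be arranged in ordered layers so that, whenever $c(\sigma,\mathbf t)>0$, no member of $\mathbf t$ is in a later layer than $\sigma$ and at most one is in the same layer.

With a single type, these are the weights $a^{\#\text{roots}}\,b^{\#\text{arcs}}$ on branchings.

### 3.2. The dichotomy

THEOREM 1. *Let $\varphi$ be a shape weight.*

*(a) If $\varphi$ is a layered forest weight, then $Z(I)$ is a product of one determinant per layer. It can be computed in polynomial time from $I$ and the values of $c$ on its options.*

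*(b) Otherwise SUM($\varphi$) is #P-hard. Under the counting exponential time hypothesis (#ETH), it cannot be solved in time $2^{o(n)}\,\mathrm{poly}(|I|)$.*

Part (a) is the known construction of section 2.2. The new statement is part (b), which is proved in appendix B.

The idea is to allow negative weights, which interpolation makes available. Suppose that some instance has $Z=0$, but has $Z\ne0$ once a childless vertex is attached to it. Then many copies of the instance compute a permanent. If no such instance exists, an algebraic argument forces equation 3. After that, a second parent within a layer lets the acyclicity constraint encode matchings.

### 3.3. One extra arc

One may hope to avoid equation 1 by allowing only a bounded number of departures from a tree. A single departure is already too many.

THEOREM 2. *It is NP-hard to count the DAGs consistent with given lists of options, even if one vertex has a single option of size two and all other options have size at most one.*

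See appendix B.4 for the proof.

## 4. Classifiers based on a fixed prior

Theorem 1 lets an adversary choose the hyperparameters. In practice the prior is fixed and the local scores come from data. This is a real restriction, because likelihood equivalence makes the weight of an edge independent of its direction.

### 4.1. The prior

In this section there is one type, and the prior over structures is $P(G)\propto\varphi(G)$. We say that $\varphi$ is *admissible* iff

1. a single vertex has positive weight;
2. deleting a vertex from a structure of positive weight leaves a structure of positive weight;
3. for some constant $d$, all structures of positive weight have in-degree at most $d$.

Dividing by a constant per vertex does not change the prior, so we assume that a single vertex has weight 1.

The attributes and the class are binary. The parameters have the usual likelihood equivalent Dirichlet prior, which spreads a fixed rational equivalent sample size $\lambda>0$ uniformly over the cells of each table. We call PREDICT($\varphi$) the problem of computing the model averaged probability $P(C=0\mid x,\mathcal D)$ from a dataset $\mathcal D$ and an unclassified observation $x$.

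For an undirected graph $U$, let $\Phi(U)$ be the sum of $\varphi$ over the acyclic orientations of $U$. We say that $\varphi$ is a *Kirchhoff weight* iff it vanishes outside branchings and there is $b\ge0$ such that

$$\Phi(T)=k\,b^{\,k-1}\quad\text{for every tree } T \text{ with } k\ge2 \text{ vertices.} \tag{4}$$

The value $b=0$ gives naive Bayes. As $b\to\infty$ the prior tends, up to Markov equivalence, to the uniform prior over TAN structures.

### 4.2. The dichotomy

THEOREM 3. *Let $\varphi$ be an admissible shape weight. If $\varphi$ is a Kirchhoff weight, PREDICT($\varphi$) can be solved in polynomial time. Otherwise it is #P-hard.*

Appendix C contains the proof.

COROLLARY 4. *Let $\mathcal F$ be a family of DAGs of bounded in-degree that is closed under isomorphism, vertex deletion and disjoint union, and has a member with an arc.*

*(a) Under the uniform prior on $\mathcal F$, exact classification is polynomial if $\mathcal F$ is the family of all branchings, and #P-hard otherwise.*

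*(b) Under the uniform prior on the Markov equivalence classes that meet $\mathcal F$, it is always #P-hard.*

Indeed, in (a) the single edge forces $b=1$, so equation 4 requires every rooting of every tree. In (b) it forces $b=1/2$. The path on three vertices would then need weight $3/4$, whereas its weight is an integer.

### 4.3. Comments

First, tractability is not monotone. Enlarging the family of branchings makes averaging hard, and so does any restriction that keeps an arc, such as a bound on the depth or on the number of children.

Second, tractability depends on the exact weights. If $b>0$, changing $\Phi$ on one tree with at least two edges, by any nonzero rational amount that keeps it positive, makes the classifier #P-hard.

Third, some assumption like equation 1 is necessary. Networks of bounded vertex cover number admit polynomial averaging (Harviainen and Koivisto, 2023). That family is not closed under disjoint union, since it cannot hold an unbounded number of separate dependencies.

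## 5. Conclusions and future work

We have classified the structure priors that are invariant under renaming and factorize over components. Unless #P can be solved in polynomial time, exact averaging is tractable only for forests arranged in layers. For a fixed admissible prior, it is tractable only for the weights supplied by the matrix tree theorem.

Three questions remain open. The first is the corresponding classification for approximate averaging, which our interpolation arguments do not address. The second is the removal of conditions 2 and 3 of section 4.1. The third is the classification of priors that do not satisfy equation 1, such as arbitrary shape dependent priors over spanning trees.

## Appendix

## A. Preliminaries

### A.1. The matrix tree theorem

Give weight $r_v$ to $v$ being a root and weight $w_{vu}$ to $u$ being the parent of $v$. The total weight of all branchings is

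$$\det L,\qquad L_{vv}=r_v+\sum_{u\ne v}w_{vu},\qquad L_{vu}=-w_{vu}. \tag{5}$$

Proof: See (Tutte, 1948). □

### A.2. The permanent and interpolation

Throughout, $M$ is an $m\times m$ matrix of zeros and ones. Computing $\operatorname{per}M$ is #P-hard (Valiant, 1979). Under #ETH it cannot be done in time $2^{o(m)}$, even if $M$ has $O(m)$ ones (Curticapean, 2018).

A polynomial of polynomial degree in a bounded number of variables can be recovered in polynomial time from its values on a grid. We use this freely to extract coefficients.

In particular, we may use negative hyperparameters in SUM($\varphi$). Add $t$ to the weight of every option, evaluate $Z$ at $n+1$ large values of $t$, and extrapolate to $t=0$.

### A.3. A result about multiaffine polynomials

LEMMA 1. *Let $P,Q$ be rational polynomials of degree at most one in each variable. Suppose that $Q$ vanishes at every rational zero of $P$. Then $Q$ is a constant multiple of $P$ in each of the following cases:*

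*(i) $P$ and $Q$ are homogeneous of the same degree;*

*(ii) every variable occurs in $P$.*

Proof: If $P=0$ then $Q=0$, so assume $P\neq0$. For a variable $x$ occurring in $P$, write $P=P_0+xP_1$ and $Q=Q_0+xQ_1$. At any rational point where $P_1\ne0$, the choice $x=-P_0/P_1$ gives $Q_0P_1=Q_1P_0$. This is therefore a polynomial identity, and it says that $Q/P$ does not depend on $x$.

Fix the variables of $P$ at a point where $P\ne0$. We see that $Q/P$ is a polynomial in the remaining variables. In case (i) it has degree zero, and in case (ii) there are no remaining variables. □

## B. Proofs for arbitrary hyperparameters

For Theorem 1(a), absorb $c$ into $\beta$. Every directed cycle of allowed arcs lies inside one layer, so the layers can be summed independently. Within a layer, let $w_{vu}$ be the total weight of the options of $v$ that contain $u$. Let $r_v$ be the total weight of those with no member in the layer. Equation 5 then applies.

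Sections B.1 to B.3 prove part (b).

### B.1. Attaching a sink

We write $G+s_A$ for the structure $G$ with a new vertex $s$, of a given type, whose parent set is $A$. Likewise, $I+s_A$ is the instance $I$ with a new vertex whose only option is $A$, with weight 1.

LEMMA 2. *If there is an instance $I$ with rational weights such that $Z(I)=0$ and $Z(I+s_A)\ne0$, then $\operatorname{per}M$ reduces to SUM($\varphi$) on $O(m)$ vertices.*

Proof: By equation 1, $A$ is not empty. Take $m$ disjoint copies of $I$, and let $A_j$ be the $j$-th copy of $A$. Add vertices $s_1,\dots,s_m$ of the type of $s$. Give $s_i$ the option $A_j$, with weight 1, whenever $M_{ij}=1$.

Fix the choices of the $s_i$. The structure is a disjoint union of the copies, each with the sinks that chose it, so the remaining sum factorizes over the copies. A copy chosen by no sink contributes $Z(I)=0$. Only bijections survive, and the total is $Z(I+s_A)^m\operatorname{per}M$. □

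### B.2. Deriving the product form

Assume from now on that no instance as in Lemma 2 exists. Fix a typed set $V$, a subset $A$, and a type $\sigma$ for $s$. Let $I$ list every possible option on $V$, with indeterminate weights.

Both $Z(I)$ and $Z(I+s_A)$ are multiaffine and homogeneous of degree $|V|$. Different structures give different monomials. By Lemma 1 there is a constant $c_\sigma(V,A)$ such that

$$\varphi(G+s_A)=c_\sigma(V,A)\,\varphi(G)\quad\text{for every structure } G \text{ on } V. \tag{6}$$

Call $V$ *feasible* if it carries a structure of positive weight. Let $V,V'$ be feasible and disjoint, and let $A\subseteq V$ and $A'\subseteq V'$ satisfy $\tau(A)=\tau(A')$. Then

$$c_\sigma(V,A)=c_\sigma(V\sqcup V',A)=c_\sigma(V\sqcup V',A')=c_\sigma(V',A').$$

The outer equalities follow from equation 1, and the middle one from invariance. Call this common value $c(\sigma,\tau(A))$. Set $c(\sigma,\mathbf t)=0$ if $\mathbf t$ occurs in no feasible set.

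For infeasible $V$ both sides of equation 6 vanish. Hence deleting sinks one at a time gives equation 3.

### B.3. Two parents within a layer

Call $(\sigma,\mathbf t)$ a *rule* if $c(\sigma,\mathbf t)>0$. By construction, every type that appears in a rule occurs in some structure of positive weight.

Form a digraph on the types, with an arc from each member of $\mathbf t$ to $\sigma$ for every rule. Take its strongly connected components, in topological order, as layers. If $\varphi$ is not a layered forest weight, some rule $(\sigma,\mathbf t)$ has two members $\sigma_1,\sigma_2$ of $\mathbf t$ in the layer of $\sigma$.

*Joins.* Let $x,y$ be vertices of type $\sigma$. Follow a walk of positive length from $\sigma$ to $\sigma_1$ in the digraph of types. Starting at $x$, create at each step a child of the previous vertex according to a rule. Take any other parents that the rule needs from fresh copies of structures of positive weight. Do the same from $y$ to $\sigma_2$. Finally, apply the rule $(\sigma,\mathbf t)$ to the two endpoints.

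This *join* has $O(1)$ new vertices, each with a single option. Its output has type $\sigma$ and descends from both $x$ and $y$.

*Switches.* For each entry $e$ of $M$ equal to one, create a vertex $z_e$ of type $\sigma$ with two options, both following rules.

- The *off* option is a parent set inside a private fixed structure.
- The *on* option makes $z_e$ the output of a network of joins. The inputs of the network are the $z_f$ with $f\ne e$ in the row or column of $e$.

Each network needs only $O(1)$ joins of its own. We build joins for all prefixes and suffixes of each row and column, and then combine the four that flank $e$. An empty prefix or suffix is represented by a vertex of type $\sigma$ in a private fixed structure. The number of vertices is thus linear in the number of ones.

If two switches in the same row or column are on, each descends from the other, and there is a cycle. If no two such switches are on, the inputs of every switch that is on are off, and there is no cycle. So the acyclic choices correspond to the partial matchings of $M$.

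Give each option the reciprocal of its value of $c$, multiplied by $t$ for an on option. By equation 3, the coefficient of $t^m$ in $Z$ is $\operatorname{per}M$. Together with Lemma 2 and section A.2, this proves Theorem 1(b). □

### B.4. One extra arc

Given a digraph and distinct vertices $a,a',b,b'$, it is NP-complete to decide whether there are vertex disjoint paths from $a$ to $a'$ and from $b$ to $b'$ (Fortune et al., 1980).

Give each $v\notin\{a',b'\}$ the option $\{u\}$ for every arc $v\to u$. Give each vertex outside $\{a,a',b,b'\}$ the option $\{a\}$ as well. Make $b'$ a root, and make a new vertex $z$ the only parent of $a'$. Without $z$, an acyclic choice is a branching with roots $a'$ and $b'$.

If the option of $z$ is $\{b\}$, we count the branchings in which $b$ descends from $b'$. If it is $\{a,b\}$, we count those in which both $a$ and $b$ do. The difference counts those in which $a$ descends from $a'$ and $b$ from $b'$.

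In such a branching, following parents from $a$ and from $b$ gives two disjoint paths. Neither enters $a$, so neither uses an added option. Conversely, two disjoint paths extend to such a branching by attaching all other vertices to $a$. The first count is a determinant by equation 5, so the second is NP-hard. □

## C. Proofs for a fixed prior

Let $\mathcal H(G)$ consist of the sets $A\cup\{v\}$ with $\emptyset\ne A\subseteq\Pi_v$. This is the characteristic imset of Studený et al. (2010). By acyclicity, each of these sets arises from exactly one $v$. For weights $W_S$ on the sets with $2\le|S|\le d+1$, define

$$Y(W)=\sum_G\varphi(G)\prod_{S\in\mathcal H(G)}W_S. \tag{7}$$

For a branching, likelihood equivalence makes $P(\mathcal D\mid G)$ a factor independent of $G$ times a product of symmetric edge weights. For a Kirchhoff weight, $Y(W)$ is the determinant (5) with $r_v=1$ and $w_{vu}=bW_{uv}$. This proves the tractable half of Theorem 3.

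For the hard half, we first show that class probabilities give access to $Y$. We then distinguish three cases. In all constructions, sets whose weight is not mentioned have weight zero.

### C.1. From class probabilities to weighted sums

LEMMA 3. *Fix $\ell$. With an oracle for PREDICT($\varphi$), we can compute $Y(W^*)$ in polynomial time for any rational $W^*$ that takes at most $\ell$ distinct values.*

Proof: Let the attributes take values $\pm1$, and let $\mathcal D$ have $N$ rows, all of class 0. Under every structure, the predictive distribution of the attributes in class 1 is uniform. Hence

$$\frac{P(\mathcal D\cup\{(x,0)\})}{P(\mathcal D)}=\frac{P(C=0\mid x,\mathcal D)}{P(C=1\mid x,\mathcal D)}\cdot\frac{\lambda/2}{\lambda+N}\cdot2^{-n}. \tag{8}$$

Adding the rows one at a time, the oracle gives $P(\mathcal D)$.

Let $N_S(x)$ be the counts of the data on $S$, and put $\alpha_S=\lambda/2^{|S|+1}$. Define

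$$\Lambda(S)=\prod_{x\in\{\pm1\}^S}\frac{\Gamma(\alpha_S+N_S(x))}{\Gamma(\alpha_S)},\qquad W_S=\prod_{R\subseteq S}\Lambda(R)^{(-1)^{|S\setminus R|}}. \tag{9}$$

These are rational numbers of polynomial length. The local score of $v$ with parents $A$ is $\Lambda(A\cup\{v\})/\Lambda(A)=\prod_{R\subseteq A}W_{R\cup\{v\}}$. So $P(\mathcal D)$ equals $Y(W)/Y(\mathbf 1)$ times a known positive factor.

*The datasets.* Say that two sets of size between 2 and $d+1$ are of the same *kind* if some bijection between them preserves $W^*$ on all their subsets. There is a constant number $q$ of kinds, which we number by nondecreasing size. Let $\Delta=n2^d$ and $K=2\Delta+1$. Choose a level $k_j\in\{0,\dots,K\}$ for each kind, and write $k_S$ for the level of the kind of $S$.

Let $\Omega$ be a multiset of $n^{O(d)}$ rows that is uniform on any $2d+2$ attributes. For example, take one bit of the values at $n$ points of all polynomials of degree at most $2d+1$ over a binary field of size $O(n)$.

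Put $\chi_S(x)=\prod_{v\in S}x_v$. Let $\Omega_S$ contain twice each row of $\Omega$ with $\chi_S=1$. For $1\le|R|\le d+1$,

$$\sum_{x\in\Omega_S}\chi_R(x)=\sum_{x\in\Omega}(1+\chi_S(x))\chi_R(x)=|\Omega|\,[R=S].$$

Let $\mathcal D$ contain, for every $S$, $k_S$ copies of $\Omega_S$ and $K-k_S$ copies of $\Omega$. Its size $N$ does not depend on the levels, and

$$N_S(x)=2^{-|S|}\Big(N+|\Omega|\sum_{R\subseteq S,\ |R|\ge2}k_R\,\chi_R(x)\Big). \tag{10}$$

All sets of kind $j$ therefore receive the same weight $w_j$, which depends only on $k_1,\dots,k_j$. Since $\log\Gamma$ is strictly convex, $\log w_j$ is strictly convex in $k_j$. So $w_j$ takes at least $\Delta+1$ distinct values as $k_j$ varies.

*Interpolation.* As a polynomial in the $q$ weights, $Y$ has degree at most $\Delta$. Define

$$F_j(k_1,\dots,k_j)=Y(w_1,\dots,w_j,w^*_{j+1},\dots,w^*_q)/Y(\mathbf 1).$$

The $(K+1)^q$ datasets give all values of $F_q$. Interpolation in $w_j$ gives $F_{j-1}$ from $F_j$. After $q$ rounds we have $Y(W^*)/Y(\mathbf 1)$. The same procedure for $W^*=0$ gives $1/Y(\mathbf 1)$. □

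All the reductions below use a bounded number of distinct weights, so Lemma 3 applies to them.

### C.2. Priors that allow a collider

Suppose that the three vertex structure $u\to v\leftarrow w$ has weight $c>0$.

The *host* of an instance is the undirected graph joining each vertex to the members of its options. Call an instance *plain* if all options have size 0 or 2 and the host has no triangle.

*Plain instances are hard.* If Lemma 2 applies with $I+s_A$ plain, the instances built in its proof are plain, and we are done.

Otherwise, let $G+s_A$ be any structure with in-degrees in $\{0,2\}$, no triangle, and $|A|=2$. Give each vertex of $G$ the options $\emptyset$ and $\Pi_v$. Lemma 1 shows that $Z(I+s_A)$ is a constant multiple of $Z(I)$. The monomial of the structure without arcs shows that the constant is $c$. Thus $\varphi(G+s_A)=c\,\varphi(G)$. By induction, every such structure has weight $c^k$, where $k$ is its number of vertices with two parents.

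Now apply section B.3 with empty off options and the following join of $x$ and $y$. A vertex $x'$ has as parents $x$ and a fresh root, a vertex $y'$ has as parents $y$ and a fresh root, and the output has parents $x',y'$. The host is bipartite, with the primed vertices on one side. So the instance is plain, and it yields $\operatorname{per}M$.

*Plain instances reduce to $Y$.* Add $t$ to every $\beta_v(\emptyset)$, and divide the weights of $v$ by $\beta_v(\emptyset)+t$. By interpolation in $t$, it suffices to treat instances with $\beta_v(\emptyset)=1$ for all $v$.

Give each host edge weight $x$. For each option $A$ of $v$ of size two, give $A\cup\{v\}$ weight $\beta_v(A)/x^2$. This triple induces a path in the host, so it determines $v$.

In a nonzero term of equation 7, a vertex with one parent contributes $x$. A vertex with two parents uses one of its options and contributes $\beta_v(\Pi_v)$. No vertex has more parents. Hence the constant term in $x$ is $Z(I)$. □

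### C.3. Priors that allow a triangle but no collider

From now on the collider has weight zero. By admissibility, in any structure of positive weight the parents of each vertex are pairwise adjacent. Its undirected graph is then chordal, and $\mathcal H(G)$ is its set of cliques of size at least two. So

$$Y(W)=\sum_U\Phi(U)\prod_{S\text{ clique of }U,\ |S|\ge2}W_S, \tag{11}$$

where $\Phi$ factorizes over components and vanishes on graphs that are not chordal.

Suppose that $c=\Phi(K_3)>0$. Then $\Phi(K_2)>0$ as well. Let $J$ be a vertex set with weights on its pairs and triples and a marked vertex $u$. Let $U^+$ be $U$ with a new triangle that meets it only in $u$. Let $Y^+(J)$ be equation 11 with $\Phi(U^+)$ in place of $\Phi(U)$.

*Case 1: some rational $J$ has $Y(J)=0$ and $Y^+(J)\ne0$.* Take $m$ copies of $J$, with marked vertices $u_i$. Take also $m$ pairs $\{a_j,b_j\}$ of weight $w=-1/\Phi(K_2)$. On its own, such a pair has $Y=0$.

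When $M_{ij}=1$, give the pairs $u_ia_j$ and $u_ib_j$ weight $x$, and the triple $u_ia_jb_j$ weight $t/x^2$. The coefficient of $x^0t^m$ selects the graphs with exactly $m$ connecting triangles and no other connecting edge. Fix these triangles. A copy or a pair that none of them touches splits off a factor zero. The coefficient is therefore $(wY^+(J))^m\operatorname{per}M$.

*Case 2: there is no such $J$.* With indeterminate weights, every pair and triple variable occurs in $Y(J)$. Lemma 1 gives $\Phi(U^+)=c\,\Phi(U)$ for every $U$ without a 4-clique. So a graph whose blocks are $k$ triangles has weight $c^k$.

We adapt the reduction from matchings to hypertrees of Caracciolo et al. (2008). Take vertex disjoint chains of triangles: one for each row of $M$, one for each column, and one central chain. Consecutive triangles in a chain share one vertex. For each $M_{ij}=1$, add an optional triangle with one vertex in the chain of row $i$, one in the chain of column $j$ and one in the central chain. Make the chains long enough for the optional triangles to be vertex disjoint.

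Give all the edges weight $x$, the chain triples weight $y/x^3$, and the optional triples weight $t/x^3$. Extract the constant term in $x$ and the power of $y$ that uses all chain triangles. This selects the unions of all the chains with a set of optional triangles.

If that set is a matching, all blocks are triangles. If two of its members share a row or column, the graph has a cycle of length at least four. A shortest such cycle is either chordless, or a 4-cycle with a chord. In the first case $\Phi=0$. In the second, two triangles share an edge, so one of them has weight zero.

The coefficient of $t^m$ is thus a known power of $c$ times $\operatorname{per}M$. □

### C.4. Priors over forests

In the remaining case $\Phi$ vanishes outside forests. Put $b=\Phi(K_2)/2$. If $b=0$, admissibility makes $\varphi$ a Kirchhoff weight. So assume that $b>0$ and that equation 4 fails for some tree.

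For graphs with marked vertices, we write $F\bowtie F'$ for their disjoint union with an edge between the marks.

#### C.4.1. *Controlling the denominators*

Suppose that there are rationally weighted graphs $J,J'$ with $Y(J)=Y(J')=0$ and

$$\kappa=\sum_{F\subseteq J,\ F'\subseteq J'}\Phi(F\bowtie F')\,W^FW^{F'}\ne0.$$

Here the sums are over spanning forests, and $W^F$ is the product of the edge weights of $F$. Take $m$ copies of each graph. Join the $i$-th mark of $J$ to the $j$-th mark of $J'$ with weight $tM_{ij}$. Untouched copies contribute zero, so the coefficient of $t^m$ is $\kappa^m\operatorname{per}M$, and we are done. We may therefore assume that no such graphs exist.

LEMMA 4. *Under this assumption, for every $D$, only finitely many primes divide the denominators of the values of $\Phi$ on forests of maximum degree at most $D$.*

Proof: Fix a vertex set with a marked vertex, and consider vectors indexed by its forests. Every edge variable occurs in $Y$, because $b>0$. By Lemma 1, a linear functional that vanishes on all vectors $(W^F)_F$ with $Y(W)=0$ is a multiple of $\Phi$. These vectors therefore span a hyperplane.

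By assumption, the bilinear form $\Phi(F\bowtie F')$ vanishes when both arguments are in this hyperplane. Its rank is thus at most two. Since the vertex set is arbitrary, the matrix $(\Phi(T\bowtie T'))$ indexed by all rooted trees has rank at most two. It is a connection matrix in the sense of Freedman et al. (2007), with gluing along an edge.

Choose rooted trees $R_i$ whose rows form a basis, and let $\alpha_i(T)$ be the coordinates of the row of $T$. When evaluating $\Phi$, any branch $T$ hanging from an edge can be replaced by $\sum_i\alpha_i(T)R_i$.

Write $[T_1,\dots,T_k]$ for the tree whose root has these branches. Replacing them one at a time gives

$$\alpha([T_1,\dots,T_k])=\sum_{i_1,\dots,i_k}\ \prod_{j}\alpha_{i_j}(T_j)\ \cdot\ \alpha([R_{i_1},\dots,R_{i_k}]). \tag{12}$$

By induction, the coordinates of all trees of degree at most $D$ lie in the ring generated by finitely many rationals. These are the coordinates of the trees $[R_{i_1},\dots,R_{i_k}]$ with $0\le k\le D$. Finally, every tree with an edge has the form $T\bowtie K_1$, and its weight is $\sum_i\alpha_i(T)\Phi(R_i\bowtie K_1)$. □

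#### C.4.2. *A finite obstruction*

The next two steps adapt tools from subgraph counting: the passage to homomorphism counts (Curticapean et al., 2017), and the splitting of the vertices of a torus modulo a prime (Roth et al., 2021).

A multigraph $H$ with $h$ edges and no isolated vertex is given by a partition $\pi$ of its $2h$ edge ends. A *splitting* is a refinement $\rho\le\pi$, and $H_\rho$ is the resulting multigraph. Set $\Phi=0$ on multigraphs with a cycle, loops and parallel edges included. Define

$$a(H)=\sum_{\rho\le\pi}\mu(\rho,\pi)\,\Phi(H_\rho),\qquad\text{so that}\qquad\Phi(H)=\sum_{\rho\le\pi}a(H_\rho). \tag{13}$$

Here $\mu$ is the Möbius function of the partition lattice. It has a factor $(-1)^{j-1}(j-1)!$ for each vertex that is split into $j$ parts.

Choose a tree $T$ violating equation 4 with the fewest edges, say $h$, and among these with the fewest leaves. Then $h\ge2$. Pick two leaves, with neighbours $y_1,y_2$, taking $y_1\ne y_2$ unless $T$ is a star. Let $T^\circ$ be $T$ without these leaves. Let $B$ be $T^\circ$ with one loop at $y_1$ and one at $y_2$. It has $h$ edges and $h-1$ vertices.

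LEMMA 5. $a(B)\ne0$.

Proof: Let $\Phi_0$ be the function on forests given by equations 4 and 1. Let $a_0$ be obtained from it by equation 13. We first show that $a_0(B)=0$.

For any partition $\rho$ of the ends, let $\xi_e$ be the signed incidence vector of the edge $e$ in $B_\rho$. Then

$$\Phi_0(B_\rho)=b^h\det\big(\langle\xi_e,\xi_f\rangle\big)_{e,f}.$$

Indeed, a cycle makes the vectors dependent. For a forest, the Cauchy–Binet formula counts the choices of one root per component.

Each entry of the matrix is a signed sum of indicators that two given ends lie in the same block of $\rho$. Expanding the determinant gives $\Phi_0(B_\rho)=\sum_{\sigma\le\rho}\gamma_\sigma$, with coefficients that do not depend on $\rho$. Only partitions $\sigma$ generated by at most $h$ identifications appear, and these have at least $h$ blocks. By Möbius inversion $a_0(B)=\gamma_\pi$. This is zero because $\pi$ has $h-1$ blocks.

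Now consider $a(B)-a_0(B)$. By the minimality of $h$, only splittings that are trees contribute. They have two more vertices than $B$, so their Möbius coefficients are positive. At least one of them is isomorphic to $T$. We claim that the others have fewer leaves than $T$.

If $T$ is a star, this holds for every other tree with $h$ edges. Otherwise both loops must be opened. So each $y_i$ is split into exactly two parts, joined by its former loop, and no other vertex is split. If all the remaining ends at $y_i$ go to the same part, the other part is a leaf, as in $T$. If they do not, neither part is a leaf. This proves the claim.

By the choice of $T$, trees with $h$ edges and fewer leaves contribute nothing. Hence $a(B)$ is a positive multiple of $\Phi(T)-\Phi_0(T)\neq0$. □

#### C.4.3. *Lifting the obstruction to a torus*

For a prime $p\ge3$, let $H_p$ have one copy of $T^\circ$ for each $z\in\mathbb Z_p^2$. Join $(y_1,z)$ to $(y_1,z+(1,0))$, and $(y_2,z)$ to $(y_2,z+(0,1))$. The graph $H_p$ is simple and connected, and its degree is bounded independently of $p$. It is a covering of $B$ with $p^2$ sheets.

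LEMMA 6. *$a(H_p)\ne0$ for every sufficiently large prime $p$.*

Proof: By Lemma 4, for large $p$ all the terms of $a(H_p)$ have denominators prime to $p$. Translations by $\mathbb Z_p^2$ permute the splittings and preserve their terms. Orbits of size $p$ or $p^2$ vanish modulo $p$.

The fixed splittings are the lifts of the splittings $\rho$ of $B$. The lift of $\rho$ has Möbius coefficient $\mu(\rho,\pi)^{p^2}$. If $B_\rho$ is a forest, the lift consists of $p^2$ disjoint copies of it. If $B_\rho$ has a cycle, so does the lift. By Fermat's little theorem,

$$a(H_p)\equiv\sum_\rho\big(\mu(\rho,\pi)\Phi(B_\rho)\big)^{p^2}\equiv a(B)\pmod p. \tag{14}$$

By Lemma 5, the right hand side is nonzero modulo $p$ when $p$ is large. □

#### C.4.4. *Extracting the permanent*

Choose such a prime with $m\le p=O(m)$, and pad $M$ with an identity block to order $p$. Write $H=H_p$, and let $h$ now denote its number of edges.

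*A system of constraints.* Assign to each vertex of $H$ a value $(r,c)\in\mathbb Z_p^2$, subject to the following conditions.

1. All vertices of the copy at $z=(i,j)$ have the same value.
2. The coordinate $r$ is constant along row $i$, and $c$ is constant along column $j$.
3. At $(i,j)$ we have $r=j$ iff $c=i$, and in that case $M_{ij}=1$.

These conditions can be written as zero-one constraints $f_e$ on the edges of $H$. In a solution, $r$ and $c$ describe mutually inverse permutations supported by $M$. So there are $\operatorname{per}M$ solutions.

*The weighted graph.* We isolate $H$ by a parity construction, in the spirit of (Curticapean, 2024). Consider a vertex $u$ of $H$, a value $\omega$, and a vector $\varepsilon$ of signs indexed by the edges at $u$. Create $q_+$ vertices labelled $(u,\omega,\varepsilon)$ if the product of the signs is $+1$, and $q_-$ such vertices otherwise.

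For each edge $e=uu'$ of $H$, give every pair of vertices labelled $(u,\omega,\varepsilon)$ and $(u',\omega',\varepsilon')$ the weight

$$t\,f_e(\omega,\omega')\,\varepsilon(e)\,\varepsilon'(e). \tag{15}$$

All weights lie in $\{0,\pm t\}$.

The coefficient of $t^h$ in $Y$ is $1/h!$ times a sum over sequences of $h$ such pairs. Sequences with a repetition contribute zero, since they contain parallel edges. A sequence is specified by edges $e_1,\dots,e_h$ of $H$ and a map $g$ that sends each of their $2h$ ends to a new vertex above the corresponding vertex of $H$.

Expanding $\Phi$ by equation 13, the coefficient becomes

$$\frac1{h!}\sum_{e_1,\dots,e_h}\ \sum_\sigma a(\sigma)\sum_{g\text{ constant on the blocks of }\sigma}\ \prod_{k=1}^h f_{e_k}\,\varepsilon(e_k)\,\varepsilon'(e_k). \tag{16}$$

Here $\sigma$ ranges over the partitions of the ends in which each block lies above a single vertex of $H$, and $a(\sigma)$ is $a$ of the resulting multigraph. In the inner sum, each block chooses a label and one of its $q_\pm$ copies. So expression 16 is a polynomial in $(q_+,q_-)$ of degree at most $2h$. By interpolation we can evaluate it at $(1,-1)$.

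At that point, the sum over the signs of a block above $u$ is

$$\sum_\varepsilon\ \prod_{e\ni u}\varepsilon(e)^{1+\nu_e},$$

where $\nu_e$ is the number of ends in the block that belong to occurrences of $e$. This equals $2^{\deg u}$ if every $\nu_e$ is odd, and zero otherwise.

In a nonzero term, then, whenever one edge at $u$ occurs in the sequence, all edges at $u$ do. As $H$ is connected, all $h$ edges occur, each exactly once. Every block above $u$ contains all the ends at $u$, so $\sigma$ is the partition that defines $H$. The $h!$ orderings cancel the initial factor, and the value is

$$4^h\,a(H)\operatorname{per}M. \tag{17}$$

Repeating the computation with the identity matrix gives $4^ha(H)$, which is nonzero by Lemma 6. The quotient is $\operatorname{per}M$. This settles the last case and completes the proof of Theorem 3. □
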